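# A Short Proof That Information Stability Implies Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Raginsky, Rakhlin, Tsao, Wu, and Xu showed that a learning algorithm generalizes if its output carries little information about one training example given the others. Their guarantee holds in expectation under a conditional subgaussian assumption, and with high probability for losses in $[0,1]$. We derive both statements from a single change-of-measure inequality. The main simplification concerns the high-probability bound, whose proof needs no monitor technique, no chain rule, and no exponential tail bound for sums. For losses in $[0,1]$, we show directly that the mean squared generalization error is at most $(\varepsilon+1/n)/2$, where $\varepsilon$ is the stability parameter and $n$ is the sample size. The same argument applies to stability in total variation.

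## I. INTRODUCTION

A hypothesis fitted to a sample tends to look better on that sample than on new data. Algorithmic stability [1] controls this effect through the influence of individual examples. Raginsky et al. [2] measured that influence by the mutual information between the output and one example, conditioned on all the others. Their main result is that an algorithm for which this information is small on average generalizes. It has two forms: a bound on the bias [2, Thm. 2] and a bound on the probability of a large error [2, Thm. 3]. They obtained the second by adapting the monitor technique of Bassily et al. [3].

Later work, following Russo and Zou [4], concentrated on the information $I(S;W)$ between the output and the entire sample. Xu and Raginsky [5] and Bassily et al. [6] turned bounds on $I(S;W)$ into tail bounds, while Feldman and Steinke [7] and Harutyunyan et al. [8] used the chain rule to bound $I(S;W)$ by the stability parameter. Combining these steps gives the shortest earlier proof of the tail bound that we know.

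In this paper, we avoid the passage through $I(S;W)$ and treat one example at a time. Both forms of the result then come from the same exponential inequality. For the bias bound, its parameter is proportional to the expected generalization error. For the tail bound, it is proportional to the *conditional* expectation of that error given the output and the other examples. This second choice is the new step. Our proof of the bias bound is only a trimmed version of the customary argument, which was already short.

*Probabilistic background.* Logarithms are natural, and spaces are regular enough (e.g., standard Borel) for conditional laws and densities to exist. The relative entropy $D(P\|Q)$ equals $\int\log(dP/dQ)\,dP$ when $P\ll Q$, and is infinite otherwise. We write $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$. A random variable $U$ is $\sigma$-subgaussian if $\mathbb E e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$.

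If $U$ lies in an interval of length one, then

$$
\operatorname{Var}U\le\tfrac14,\qquad \mathbb E e^{\lambda(U-\mathbb EU)}\le e^{\lambda^2/8}\quad(\lambda\in\mathbb R). \tag{1}
$$

The first bound holds because $U$ is within $1/2$ of the midpoint. The second is Hoeffding's lemma [9]. It follows from the first, since the second derivative of the log moment generating function is the variance of $U$ under a tilted law.

## II. STABILITY AND CHANGE OF MEASURE

Let $S=(Z_1,\dots,Z_n)$ consist of independent draws from $\mu$, and let $S^{-i}$ be $S$ with $Z_i$ removed. A learning algorithm is a Markov kernel $A$ that, on input $s$, draws a hypothesis $W$ from $A_s$. We use $\mathbb P$ and $\mathbb E$ for the joint law of $(S,W)$ and its expectation. For a nonnegative loss $\ell$, put

$$
L_\mu(w)=\int\ell(w,z)\,\mu(dz),\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
$$

The generalization error and its mean are

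$$
G=L_S(W)-L_\mu(W),\qquad \operatorname{gen}(\mu,A)=\mathbb EG.
$$

As is implicit in this definition, $L_\mu(W)$ is taken to be integrable.¹

For each $i$, consider the decoupled law

$$
\mathbb Q_i(ds,dw)=\mu^{\otimes n}(ds)\,P_{W|S^{-i}=s^{-i}}(dw).
$$

It can be read in two ways:

- **(a)** Given $S=s$, the hypothesis has law $P_{W|S^{-i}=s^{-i}}$.
- **(b)** The pair $(W,S^{-i})$ has the same law as under $\mathbb P$, and $Z_i\sim\mu$ is independent of it.

Under $\mathbb Q_i$, the variables $W$ and $Z_i$ are conditionally independent given $S^{-i}$, with the same conditional marginals as under $\mathbb P$. The conditional mutual information and the conditional $T$-information of [2] are therefore

$$
I_i=I(W;Z_i|S^{-i})=D(\mathbb P\|\mathbb Q_i),\qquad T_i=T(W;Z_i|S^{-i})=d_{\rm TV}(\mathbb P,\mathbb Q_i).
$$

Write $\bar I$ and $\bar T$ for their averages over $i$.

**Definition 1** ([2]). The algorithm is *$(\varepsilon,\mu)$-stable in mutual information* if $\bar I\le\varepsilon$, and *$(\varepsilon,\mu)$-stable in total variation* if $\bar T\le\varepsilon$.

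The only property of relative entropy needed for the main theorem is the easy half of the Donsker–Varadhan formula.

**Lemma 1.** *If $I_i<\infty$ and a real function $F$ of $(S,W)$ satisfies $\mathbb E_{\mathbb Q_i}e^F\le1$, then $\max(F,0)$ is $\mathbb P$-integrable and $\mathbb EF\le I_i$.*

*Proof.* Let $r=d\mathbb P/d\mathbb Q_i$, which is positive $\mathbb P$-almost surely. The inequality $x\le e^x-1$ at $x=F-\log r$ gives

$$
F\le\log r+e^F/r-1.
$$

The right side is integrable with mean at most $I_i$, because $\mathbb E\log r=I_i$ and $\mathbb E[e^F/r]\le\mathbb E_{\mathbb Q_i}e^F\le1$. ∎

## III. FROM INFORMATION STABILITY TO GENERALIZATION

Part 1 of the following theorem is [2, Thm. 2]. Part 2 contains [2, Thm. 3], with $\beta^2/4$ in place of its failure probability $\beta$.

**Theorem 1.** *Fix a pair $(\mu,A)$.*

*1) Suppose that, for some $\sigma>0$ and all $s$ and $i$, the variable $\ell(W,z_i)$ is $\sigma$-subgaussian when $W\sim P_{W|S^{-i}=s^{-i}}$. Then*

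$$
|\operatorname{gen}(\mu,A)|\le\sqrt{2\sigma^2\bar I}. \tag{2}
$$

*2) Suppose instead that $\ell$ takes values in $[0,1]$. Then*

$$
\mathbb EG^2\le\frac12\Big(\bar I+\frac1n\Big). \tag{3}
$$

*In particular, if $A$ is $(\varepsilon,\mu)$-stable in mutual information, $\alpha,\beta\in(0,1)$, and*

$$
0<\varepsilon<\frac{\alpha^2\beta^2}{4},\qquad n\ge\frac{2}{\varepsilon\left(\frac\alpha2-\frac{\sqrt\varepsilon}{\beta}\right)}\log\frac2\beta, \tag{4}
$$

*then $\mathbb P[|G|\ge\alpha]\le\beta^2/4$.*

*Proof.* We may assume that $\bar I<\infty$.

1\) Let $m_i(s)=\int\ell(w,z_i)\,P_{W|S^{-i}=s^{-i}}(dw)$ and $Y_i=\ell(W,Z_i)-m_i(S)$. By (a) and the hypothesis, Lemma 1 applies to $F=\lambda Y_i-\lambda^2\sigma^2/2$ for every real $\lambda$. Hence $Y_i$ is integrable (take $\lambda=\pm1$), and

$$
\lambda\,\mathbb EY_i-\lambda^2\sigma^2/2\le I_i. \tag{5}
$$

By (a) and (b), $\mathbb Em_i(S)=\mathbb E_{\mathbb Q_i}\ell(W,Z_i)=\mathbb EL_\mu(W)$, so the numbers $\mathbb EY_i$ average to $\mathbb EG$. Averaging (5) over $i$ with $\lambda=\mathbb EG/\sigma^2$ gives $(\mathbb EG)^2/(2\sigma^2)\le\bar I$, which is (2).

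2\) Put

$$
X_i=\ell(W,Z_i)-L_\mu(W),\qquad H_i=\mathbb E[G\,|\,W,S^{-i}],
$$

so that $G=\frac1n\sum_iX_i$. We regard $H_i$ as a fixed function of $(W,S^{-i})$ with values in $[-1,1]$.

Under $\mathbb Q_i$, conditioning on $(W,S^{-i})$ fixes $H_i$ and, by (b), leaves $X_i$ centered in an interval of length one. By (1) with $\lambda=4H_i$, Lemma 1 applies to $F=4H_iX_i-2H_i^2$. Since $\mathbb EH_i^2\le\mathbb EG^2$, we obtain

$$
\mathbb E[H_iX_i]\le\tfrac14I_i+\tfrac12\mathbb EG^2. \tag{6}
$$

Every term of $G$ except $X_i/n$ is a function of $(W,S^{-i})$. Therefore $G-H_i=\frac1n\big(X_i-\mathbb E[X_i|W,S^{-i}]\big)$, and (1) gives

$$
\mathbb E[(G-H_i)X_i]=\frac1n\,\mathbb E\operatorname{Var}(X_i\,|\,W,S^{-i})\le\frac1{4n}. \tag{7}
$$

Adding (6) and (7) and averaging over $i$ yields

$$
\mathbb EG^2\le\tfrac14\bar I+\tfrac12\mathbb EG^2+\tfrac1{4n}.
$$

As $G$ is bounded, this is (3).

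Finally, (4) forces $n\varepsilon>4\log2>1$, so (3) gives $\mathbb EG^2\le\varepsilon$. By Markov's inequality, $\mathbb P[|G|\ge\alpha]\le\varepsilon/\alpha^2<\beta^2/4$. ∎

**Remark 1.** The usual proof of a bound such as (2) applies the Donsker–Varadhan formula conditionally, optimizes its parameter, and combines the resulting square roots by Jensen's inequality. Averaging before choosing $\lambda$ removes the last step. Hellström and Durisi [10] likewise derive average bounds from an exponential inequality.

The estimate (7) is a form of the one Chatterjee [11] uses, through exchangeable pairs, to compare a sum of dependent spins with the sum of their conditional means. Conditioning on the output in order to avoid the monitor is an idea of Jung et al. [12], who resample the whole dataset in the setting of differential privacy. What we add is the use of $H_i$ as the exponential parameter, which lets $\mathbb EG^2$ be absorbed into the left side.

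For comparison, the earlier route to the tail bound through [6], [7] reads

$$
n\bar I\ \ge\ \sum_{i=1}^nI(W;Z_i|Z_1,\dots,Z_{i-1})\ =\ I(S;W)\ \ge\ \mathbb P[|G|\ge\alpha]\log\frac1q-\log2,
$$

where $q$ is the probability of the same event when $S$ and $W$ are independent. It has four ingredients:

- a comparison of conditional informations for independent examples;
- the chain rule;
- data processing to a single event, with a bound on the binary entropy;
- Hoeffding's inequality $q\le2e^{-2n\alpha^2}$, which requires tensorizing (1) and optimizing a Chernoff bound.

Our proof reuses the lemma already needed for the bias and adds the variance identity (7). It never takes an exponential moment of a sum.

For losses in $[0,1]$, the closest earlier second-moment bound that we know is $\mathbb EG^2\le\bar I+(\log3)/n$, proved through $I(S;W)$ in [8, Sec. 2.1]. Inequality (3) improves both terms. Harutyunyan, Ver Steeg, and Galstyan [13] expand the square directly, but obtain square roots of the pairwise informations $I(W;Z_i,Z_j)$. They also show that the unconditional informations $I(W;Z_i)$ cannot control $\mathbb EG^2$, so the conditioning on $S^{-i}$ is essential.

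**Remark 2.** By (3), the weaker conditions $\varepsilon\le\alpha^2\beta$ and $n\ge1/(\alpha^2\beta)$ already give $\mathbb P[|G|\ge\alpha]\le\beta$. This covers the special case $\varepsilon=\alpha^2\beta^2/16$, $n\ge128\alpha^{-3}\beta^{-2}\log(2/\beta)$ stated in [2]. The longer route through $I(S;W)$ keeps one advantage outside the range (4): for $\varepsilon\le\alpha^2\beta/4$, the tail bound of [5] needs only $n$ of order $\alpha^{-2}\log(2/\beta)$.

### A. Example

*Gibbs algorithms:* Let $\ell$ take values in $[0,1]$, and let $A_s(dw)\propto e^{-\gamma L_s(w)}\pi(dw)$ for a probability measure $\pi$ and some $\gamma>0$. If $s$ and $s'$ differ in one coordinate, then $u=\gamma(L_s-L_{s'})$ lies in $[-\gamma/n,\gamma/n]$. By (1),

$$
D(A_s\|A_{s'})=\log\int e^u\,dA_s-\int u\,dA_s\le\frac{\gamma^2}{2n^2}.
$$

The law $P_{W|S^{-i}=s^{-i}}$ is a mixture of such $A_{s'}$, so convexity of relative entropy gives $\bar I\le\gamma^2/(2n^2)$. Theorem 1, with $\sigma=1/2$ in part 1, yields

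$$
|\operatorname{gen}(\mu,A)|\le\frac{\gamma}{2n},\qquad \mathbb EG^2\le\frac{\gamma^2}{4n^2}+\frac1{2n}.
$$

The first of these bounds is known (see [5]).

## IV. FROM TOTAL VARIATION STABILITY TO GENERALIZATION

Relative entropy entered the proof of (3) only through (6). Replacing that step gives a second-moment companion to [2, Thm. 1], which is the first inequality below.

**Theorem 2.** *If $\ell$ takes values in $[0,1]$, then every pair $(\mu,A)$ satisfies*

$$
|\operatorname{gen}(\mu,A)|\le\bar T,\qquad \mathbb EG^2\le\bar T+\frac1{4n}. \tag{8}
$$

*Proof.* If $f$ takes values in an interval of length one, its means under $\mathbb P$ and $\mathbb Q_i$ differ by at most $T_i$. Taking $f=\ell(W,Z_i)$, using (b), and averaging over $i$ proves the first bound.

For the second, take $f=H_i\big(\ell(W,Z_i)-\frac12\big)$, which lies in $[-\frac12,\frac12]$. The difference $H_iX_i-f$ depends only on $(W,S^{-i})$, so it has the same mean under both laws. Also $\mathbb E_{\mathbb Q_i}[H_iX_i]=0$ by (b). Hence $\mathbb E[H_iX_i]\le T_i$. Add (7) and average over $i$. ∎

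### A. Example

*Algorithms that occasionally reveal the sample:* Let $\mu$ be uniform on $[0,1]$. With probability $p$, the algorithm outputs $W=S$, whose loss at $z$ is $0$ if $z$ is a coordinate of $W$ and $1$ otherwise. With probability $1-p$, it outputs a fixed symbol $*$ with $\ell(*,z)=\mathbf 1\{z\le1/2\}$.

The laws $\mathbb P$ and $\mathbb Q_i$ agree on $\{W=*\}$ and are mutually singular on its complement, so $\bar T=p$. Moreover, $G=-1$ whenever the sample is revealed, and thus

$$
\mathbb EG^2=p+\frac{1-p}{4n}.
$$

Taking $p=0$, and then $p=1$ with $n\to\infty$, shows that neither coefficient in the second bound of (8) can be reduced. For $p>0$ we have $I(S;W)=\infty$, so bounds in terms of $I(S;W)$ say nothing about this algorithm.

---

¹ This is no restriction in Theorem 1 once $G$ is finite almost surely. For bounded losses it is automatic. Under the hypothesis of part 1, $Y_i$ is $\mathbb Q_i$-integrable, and integrating it over $z_i$ shows that $L_\mu(W)$ differs from a function of $S^{-i}$ by an integrable variable. Resampling $Z_i$ and rerunning $A$ therefore changes $L_\mu(W)$ by an integrable amount. After $n$ such steps we reach an independent copy of $L_\mu(W)$. By Fubini's theorem, a finite variable whose difference from an independent copy is integrable is itself integrable.
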